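# CONVERGENCE OF IMPLICIT VALUES FROM TWO LINEAR UPDATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A partial expectile update is nonlinear, but it is the maximum or the minimum of two linear updates. We use this fact to give a short proof of the main theorem of *Learning from Successes with Multi-Step Implicit Values* (Anonymous, 2026): the joint action–state value operator is a contraction, and its fixed point is the recursive implicit value pair for all admissible correction weights. The hypotheses and the contraction factor are unchanged. The proof bounds two convex combinations and applies Banach's theorem once. It needs no secant slopes, no auxiliary nonexpansiveness lemmas, and no prior existence theorem. We then derive the accompanying results on exact iteration and the implicit policy. The same estimate shows that the factor is sharp and gives the exact range of state weights for which contraction holds in every MDP.

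## 1 INTRODUCTION

Implicit Q-learning (IQL) trains two critics against each other (Kostrikov et al., 2022). The action critic moves toward a Bellman backup of the state critic, and the state critic moves toward an expectile of the action critic. Anonymous (2026, Theorem 9) proves that the population version of this process converges geometrically, even though each move is only partial. We call that work the *source paper*.

The obstacle is that the learning rate of the state critic depends on the sign of its residual. Two inputs may receive different rates at the same state and action, so their updates do not subtract term by term. The source paper handles this with a secant slope that depends on both inputs. For a single critic, Ma et al. (2022) split the update into auxiliary operators and bound each one. This raises a question: *must a proof keep track of which rate each input receives?*

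It need not. At an upper expectile, the update uses the larger rate when moving up and the smaller rate when moving down. In both cases it selects the rate that gives the larger result. It is therefore a maximum of two fixed-rate updates, and maxima can be compared one branch at a time, as for the Bellman optimality operator. At a lower expectile the same holds with a minimum.

This note does three things. **First**, it proves the joint convergence theorem at full strength from this observation (Section 3). **Second**, it obtains existence and uniqueness of implicit values as an output of that proof, and then recovers the other operator theorems of the source paper (Section 4.1). **Third**, it computes the worst-case Lipschitz constant for every positive state weight (Section 4.2). The main proof uses nothing from Section 4 or the appendices.

## 2 Preliminaries

**Setting.** Fix an MDP with measurable state and action spaces, bounded rewards, and discount $0\le\gamma<1$. Fix also a Markov policy $\pi$ and a level $0<\tau<1$, and put $m=\min\{\tau,1-\tau\}$ and $M=\max\{\tau,1-\tau\}$. Rewards, transitions and policies are given by probability kernels. Let $\mathcal Z$ be the space of pairs $z=(Q,V)$ of bounded measurable action-value and state-value functions. It is complete under the joint norm $\|z\|_\infty=\max\{\|Q\|_\infty,\|V\|_\infty\}$. The expected discounted returns of a policy $\mu$ are written $Q^\mu$ and $V^\mu$.

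**Expectiles.** Let $\Delta_\tau(u)=\tau u$ for $u\ge0$ and $\Delta_\tau(u)=(1-\tau)u$ for $u<0$. The expectile $\mathrm E_\tau(X)$ of a bounded random variable is the minimizer over $v$ of $\mathbb E[\,|\tau-\mathbb I\{X<v\}|\,(X-v)^2]$ (Newey & Powell, 1987). This objective has derivative $-2\,\mathbb E[\Delta_\tau(X-v)]$, which is continuous, strictly increasing, and takes both signs. So the minimizer exists and is unique, and

$$v=\mathrm E_\tau(X)\iff \mathbb E[\Delta_\tau(X-v)]=0. \tag{1}$$

**Definition 1 (Recursive implicit values).** *Write*

$$(\mathcal T_QV)(s,a)=\mathbb E[r+\gamma V(S')\mid s,a],\qquad (\mathcal T_V^\tau Q)(s)=\mathrm E_\tau(Q(s,A)),\quad A\sim\pi(\cdot\mid s).$$

*We call $(Q,V)\in\mathcal Z$ an implicit value pair if, pointwise,*

$$Q=\mathcal T_QV,\qquad V=\mathcal T_V^\tau Q. \tag{2}$$

We do not assume that such a pair exists.

## 3 From Two Linear Updates to Joint Convergence

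### 3.1 Contraction of the Coupled Update

**Definition 2 (Joint operator; Anonymous, 2026, Definition 8).** *Given weights $\lambda=(\lambda_q,\lambda_v)$, the map $\mathcal J_\lambda^\tau:\mathcal Z\to\mathcal Z$ sends $(Q,V)$ to $(Q^+,V^+)$, where*

$$Q^+=(1-\lambda_q)Q+\lambda_q\mathcal T_QV, \tag{3}$$

$$V^+(s)=V(s)+\lambda_v\,\mathbb E_{a\sim\pi(\cdot|s)}\big[\Delta_\tau(Q^+(s,a)-V(s))\big]. \tag{4}$$

*The weights are admissible if $0<\lambda_q\le1$ and $0<\lambda_v\le1/M$.*

Put $\varepsilon=\lambda_q(1-\gamma)$. Admissible weights have $\lambda_vm\le1$, so the factor in the source paper is

$$\kappa=\max\{1-\varepsilon,\ 1-\lambda_vm\varepsilon\}=1-\lambda_vm\varepsilon<1.$$

**Theorem 3 (Joint convergence; Anonymous, 2026, Theorem 9).** *Equation (2) has exactly one solution $z_*=(Q_\pi^\tau,V_\pi^\tau)$ in $\mathcal Z$. For all admissible $\lambda$, the map $\mathcal J_\lambda^\tau$ is a $\kappa$-contraction whose only fixed point is $z_*$. From any $z_0\in\mathcal Z$, its iterates $z_k$ obey*

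$$\|z_k-z_*\|_\infty\le\kappa^k\|z_0-z_*\|_\infty\qquad(k\ge0).$$

*Proof.* Let $\operatorname{opt}$ mean $\max$ if $\tau\ge1/2$ and $\min$ otherwise. For either sign of $u$ we have $\Delta_\tau(u)=\operatorname{opt}\{mu,Mu\}$, so (4) reads

$$V^+(s)=\mathbb E_{a\sim\pi(\cdot|s)}\ \operatorname*{opt}_{\beta\in\{\lambda_vm,\ \lambda_vM\}}\big[(1-\beta)V(s)+\beta\,Q^+(s,a)\big]. \tag{5}$$

Take two inputs at distance $D$. By (3), their functions $Q^+$ differ by at most

$$(1-\lambda_q)D+\lambda_q\gamma D=(1-\varepsilon)D\le\kappa D.$$

Both values of $\beta$ lie in $[\lambda_vm,1]$. For each of them, the brackets in (5) therefore differ by at most

$$(1-\beta)D+\beta(1-\varepsilon)D=(1-\beta\varepsilon)D\le\kappa D.$$

A uniform bound on differences is preserved by maxima, minima and expectations. So the functions $V^+$ also differ by at most $\kappa D$. Banach's fixed-point theorem now gives a unique fixed point and the stated rate.

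By (3) and (4), a pair is fixed exactly when $Q=\mathcal T_QV$ and $\mathbb E_{a\sim\pi(\cdot|s)}[\Delta_\tau(Q(s,a)-V(s))]=0$ for all $s$. By (1), this is the system (2), which does not involve $\lambda$. □

**Remark 1 (Where the constants come from).** The hypothesis $\lambda_v\le1/M$ says that the faster branch of (5) is still a convex combination. The factor $\kappa$ is the contraction factor of the slower branch.

### 3.2 Multi-Step Compositions

**Corollary 4 (Anonymous, 2026, Corollary 11).** *For admissible $\lambda$ and $H\ge1$, the $H$-fold composition of $\mathcal J_\lambda^\tau$ is a $\kappa^H$-contraction whose only fixed point is $z_*$. After $k$ applications to $z_0$, the error is at most $\kappa^{Hk}\|z_0-z_*\|_\infty$.*

*Proof.* Lipschitz bounds multiply under composition, the composition fixes $z_*$, and a contraction has at most one fixed point. □

## 4 Consequences of the Two-Branch Form

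### 4.1 Exact Iteration and the Implicit Policy

The source paper establishes the following results before the joint theorem. Here they come afterwards. The action weights are those of Hansen-Estruch et al. (2023).

**Definition 5 (Implicit policy).** *Let $A_\pi^\tau=Q_\pi^\tau-V_\pi^\tau$. Set $w=\tau$ where $A_\pi^\tau\ge0$ and $w=1-\tau$ elsewhere. The implicit policy is*

$$\pi_\tau(da\mid s)=\frac{w(s,a)\,\pi(da\mid s)}{\mathbb E_{a'\sim\pi(\cdot|s)}\,w(s,a')}.$$

**Corollary 6 (Anonymous, 2026, Theorems 3, 5 and 7).**

*(a) The map $\mathcal T_Q\circ\mathcal T_V^\tau$ is a $\gamma$-contraction with fixed point $Q_\pi^\tau$. Its iterates thus obey $\|Q_k-Q_\pi^\tau\|_\infty\le\gamma^k\|Q_0-Q_\pi^\tau\|_\infty$.*

*(b) $(Q_\pi^\tau,V_\pi^\tau)=(Q^{\pi_\tau},V^{\pi_\tau})$.*

*(c) $V_\pi^\tau$ is pointwise nondecreasing in $\tau\in(0,1)$, and $V_\pi^{1/2}=V^\pi$.*

*(d) If $\tau\ge1/2$ and a stationary Markov policy $\pi^+$ has $\mathbb E_{a\sim\pi^+(\cdot|s)}A_\pi^\tau(s,a)\ge0$ at all states, then $V^{\pi^+}\ge V_\pi^\tau\ge V^\pi$.*

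*Proof sketch.* An exact expectile is left unchanged by the two-branch update, and comparing branches gives (a). Dividing (1) by the mean weight gives the Bellman equation of $\pi_\tau$, and hence (b). Part (c) holds because (5) preserves order and $\Delta_\tau$ is nondecreasing in $\tau$. Part (d) is classical policy improvement. The full proof is in Appendix A.1. □

### 4.2 The Sharp Factor and Weight Range

The identity (5) remains true when $\lambda_v>1/M$, so the same estimate applies beyond the admissible range.

**Proposition 7 (Worst-case Lipschitz constant).** *Let $0<\lambda_q\le1$ and $\lambda_v>0$. In the joint norm, $\mathcal J_\lambda^\tau$ is Lipschitz with constant*

$$L=\max\{1-\varepsilon,\ \ 1-\lambda_vm\varepsilon,\ \ \lambda_vM(2-\varepsilon)-1\},$$

*and a two-state MDP attains this constant. Hence $\mathcal J_\lambda^\tau$ is a contraction in this norm for all MDPs with discount $\gamma$ if and only if $\lambda_vM<2/(2-\varepsilon)$. Its fixed point is then $z_*$.*

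*Proof sketch.* Replace $1-\beta$ by $|1-\beta|$ in the bracket estimate of Theorem 3. Appendix A.2 gives the calculation and the example. □

**Remark 2 (The original factor is optimal).** For admissible weights $L=\kappa$, so the factor in Theorem 3 cannot be lowered.

## 5 Related Work

**Implicit values.** The recursive equations and monotonicity in $\tau$ come from IQL (Kostrikov et al., 2022), and the implicit actor comes from IDQL (Hansen-Estruch et al., 2023). The statements of Theorem 3 and Corollaries 4 and 6 belong to Anonymous (2026). We also keep that paper's bound on $Q^+$ and its identification of fixed points through (1). Our arguments for Corollary 4 and Corollary 6(b)–(d) are essentially its own. Daley et al. (2025) prove contraction of a different, affine, joint operator for QV-learning.

**Asymmetric partial updates.** Mihatsch & Neuneier (2002) weight positive and negative temporal differences unequally. Shen et al. (2014) allow any score whose difference quotients lie between two positive constants. The secant-slope method belongs to this line of work. The closest single-critic result is Lemma 1 of Ma et al. (2022), whose factor is our $\kappa$ at $\lambda_q=1$. Their proof forms one operator from the positive part of the residual and another from the negative part, proves each nonexpansive, and recombines them. Those operators can be read as an expected maximum and an expected minimum of the old value and the target. In (5), each branch already contracts, so nothing has to be recombined. Jiang et al. (2024) obtain the same factor with random transitions inside the score.

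**Exact expectile backups.** Clavier et al. (2024) and Ghanem & Ghogho (2026) prove contraction for backups that solve the expectile problem exactly. Such results follow from monotonicity and translation equivariance, in the manner of Blackwell (1965). They parallel Corollary 6(a) and do not cover coupled partial updates.

**Maximum representations.** The ingredients of (5) are old. The scalar identity is the familiar way to write a leaky rectifier as a maxout unit (Goodfellow et al., 2013). It is also a pointwise counterpart of the dual representation of expectiles (Delbaen, 2013; Bellini et al., 2014), which Clavier et al. (2024) use to connect expectiles with robust MDPs. Comparing maxima branch by branch is the textbook argument for value iteration (Puterman, 1994). Our contribution is to apply it to the coupled partial update, inside the action expectation. We know of no earlier proof of Theorem 3 by this route.

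## 6 Conclusion and Limitations

Writing the state update as a choice between two linear updates reduces joint convergence to two one-line estimates and one use of Banach's theorem. Existence of the implicit value pair and its independence of the weights come from the same argument.

The method relies on the score being a maximum or minimum of linear functions, whereas secant slopes also handle scores that are neither convex nor concave. Like the original theorem, our results concern the population operator under a fixed policy. They make no claim about function approximation or the sampled backward estimators, whose analysis the source paper leaves open in its Remark 6.

## A Proofs of the Consequences

### A.1 Exact Iteration and Policy Values: Proof of Corollary 6

*(a)* Let $X_1,X_2$ be bounded with $|X_1-X_2|\le D$. Put $v_i=\mathrm E_\tau(X_i)$ and $d=|v_1-v_2|$. By (1),

$$v_i=v_i+\mathbb E[\Delta_\tau(X_i-v_i)]=\mathbb E\operatorname*{opt}_{\beta\in\{m,M\}}\big[(1-\beta)v_i+\beta X_i\big].$$

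Comparing branches gives $d\le\max_{\beta\in\{m,M\}}[(1-\beta)d+\beta D]$. The maximizing $\beta$ is positive, so $d\le D$. Thus $\mathcal T_V^\tau$ is nonexpansive.

Comparison with $Q=0$ shows that $\mathcal T_V^\tau Q$ is bounded. It is measurable because $(\mathcal T_V^\tau Q)(s)>c$ holds exactly when $\mathbb E_{a\sim\pi(\cdot|s)}[\Delta_\tau(Q(s,a)-c)]>0$. Since $\mathcal T_Q$ is $\gamma$-Lipschitz, the composition is a $\gamma$-contraction. It fixes $Q_\pi^\tau$ by (2).

*(b)* For a stationary policy $\mu$, let $(T^\mu V)(s)=\mathbb E_{a\sim\mu(\cdot|s)}(\mathcal T_QV)(s,a)$. This map preserves order. For bounded $V$, the function $(T^\mu)^nV$ is the expected $n$-step discounted return plus a term of size at most $\gamma^n\|V\|_\infty$. It therefore converges to $V^\mu$.

Since $\Delta_\tau(A_\pi^\tau)=wA_\pi^\tau$, equations (1) and (2) give $\mathbb E_\pi[wA_\pi^\tau]=0$ at each state. Dividing by $\mathbb E_\pi w\ge m>0$ yields

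$$V_\pi^\tau=\mathbb E_{\pi_\tau}Q_\pi^\tau=T^{\pi_\tau}V_\pi^\tau.$$

Hence $V_\pi^\tau=V^{\pi_\tau}$, and $Q_\pi^\tau=\mathcal T_QV^{\pi_\tau}=Q^{\pi_\tau}$.

*(c)* Take $\lambda=(1,1)$, which is admissible at every level. By (3) and (5), $\mathcal J_\lambda^\tau$ preserves the pointwise order. It is also nondecreasing in $\tau$, because $\Delta_\tau(u)=\tau|u|+\min\{u,0\}$.

Let $\tau_1\le\tau_2$, and let $z$ be the fixed point at level $\tau_1$. Then $z=\mathcal J_\lambda^{\tau_1}z\le\mathcal J_\lambda^{\tau_2}z$. The iterates of $\mathcal J_\lambda^{\tau_2}$ from $z$ are therefore nondecreasing, and by Theorem 3 they converge to the fixed point at level $\tau_2$. This proves monotonicity. At $\tau=1/2$ the weight $w$ is constant, so $\pi_\tau=\pi$, and (b) gives $V_\pi^{1/2}=V^\pi$.

*(d)* The hypothesis says that $T^{\pi^+}V_\pi^\tau\ge V_\pi^\tau$. Iterating $T^{\pi^+}$ gives $V^{\pi^+}\ge V_\pi^\tau$, and (c) gives $V_\pi^\tau\ge V^\pi$. □

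### A.2 Sharpness: Proof of Proposition 7

For inputs at distance $D$, the functions $Q^+$ still differ by at most $(1-\varepsilon)D$. For each $\beta\in\{\lambda_vm,\lambda_vM\}$, the brackets in (5) differ by at most

$$\big(|1-\beta|+\beta(1-\varepsilon)\big)D=\max\{1-\beta\varepsilon,\ \beta(2-\varepsilon)-1\}\,D\le LD.$$

This proves the upper bound.

For the lower bound, take states $1$ and $2$, a single action, and zero rewards, with every transition leading to state $2$. Then $\mathcal J_\lambda^\tau0=0$. Let $z$ have $Q\equiv1$, $V(1)=-1$ and $V(2)=1$, so that $\|z\|_\infty=1$. Equations (3) and (4) give the following outputs.

| Input | $Q^+$ | $V^+(1)$ | $V^+(2)$ |
|---|---|---|---|
| $z$ | $1-\varepsilon$ | $\lambda_v\tau(2-\varepsilon)-1$ | $1-\lambda_v(1-\tau)\varepsilon$ |
| $-z$ | $-(1-\varepsilon)$ | $1-\lambda_v(1-\tau)(2-\varepsilon)$ | $\lambda_v\tau\varepsilon-1$ |

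Each of the three terms defining $L$ appears in the table up to sign. One of the two outputs thus has norm at least $L$.

The first two terms of $L$ are always below $1$, and the third is below $1$ exactly when $\lambda_vM<2/(2-\varepsilon)$. Finally, the identification of fixed points in Theorem 3 used only $\lambda_q,\lambda_v>0$, so the fixed point is still $z_*$. □

## B FAQ: Relationship to the Earlier Proof

**Q1. Which steps of the source proof disappear?** Its contraction estimate (Appendix A.5 there) constructs a slope $\alpha(s,a)$ from the two inputs, averages it over actions, and rewrites the difference of the state updates in terms of both quantities. Equation (5) replaces these steps with two constants that depend on neither the inputs nor the state and action.

Its fixed point comes from its Theorem 3, a separate contraction argument. That argument uses its Lemma 13 on nonexpansiveness, which uses its Lemma 12, quoted from Bellini et al. (2014). Applying Banach's theorem directly to the joint map removes this chain. This second saving comes from the order of the argument and is independent of (5).

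**Q2. Does the proof exchange an expectation with a maximum, or use a duality theorem?** No. Equation (5) comes from an identity between real numbers at each $(s,a)$, and the maximum or minimum stays inside the expectation. The comparison step uses only that $x_\beta\le y_\beta+c$ for both $\beta$ implies $\operatorname{opt}_\beta x_\beta\le\operatorname{opt}_\beta y_\beta+c$, and the same with $x$ and $y$ exchanged. The two inputs need not select the same branch.
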